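# Optimal selection algorithms for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much work a selection technique can save in the consistent split feasibility problem with $N\ge2$ output sets in Hilbert spaces. Let $K=LR/\varepsilon\ge1$, where $L$ bounds the operator norms, $R$ bounds the initial distance to the solution set and $\varepsilon$ is the tolerance. We give two deterministic algorithms that make every residual at most $\varepsilon$. The first applies an adjoint operator $O(\sqrt N K)$ times. The second uses $O(K\sqrt{N\log N})$ adjoint applications and only $O(NK\log N)$ forward applications and projections. For the root mean square residual, both logarithms disappear. These bounds are optimal, apart from the logarithms, when $K\ge12\sqrt N$: in the worst case every method, even a randomized one, needs $\Omega(\sqrt NK)$ adjoint applications, and every deterministic method needs $\Omega(NK)$ forward applications. A deterministic method that scans all outputs before each selection cannot attain both orders. We also give a self-adaptive version that needs neither $L$ nor $R$. At an arbitrarily slowly growing extra cost, it yields strong convergence for strongly monotone Lipschitz variational inequalities over the solution set.

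**Keywords** Split feasibility problem · Multiple output sets · Selection technique · Self-adaptive algorithm · Oracle complexity

**Mathematics Subject Classification** 47J25 · 65K10 · 68Q25 · 90C25

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear operators, and let $Q_i\subset H_i$ be nonempty, closed and convex. The split feasibility problem with multiple output sets (SFPMOS) of Reich et al. [16] asks for a point of
$$\Gamma=\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1}$$
We assume throughout that $\Gamma\ne\emptyset$. A constraint $x\in C$ is counted as an output whose operator is the identity. We write
$$d_i(x)=\operatorname{dist}(A_ix,Q_i),\qquad d_{\max}=\max_i d_i,\qquad d_{\rm rms}=\Big(\frac1N\sum_i d_i^2\Big)^{1/2}.$$

The split feasibility problem goes back to Censor and Elfving [5], and its standard solver is Byrne's CQ algorithm [4]. Yang [21] replaced the sets by half-spaces, and López et al. [12] removed the operator norm from the step size. The extensions to (1) in [16, 18] apply all $N$ adjoints in every iteration.

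Following Yao et al. [22], Tong, Ling and Shi [19] select one output instead. In our notation, their first algorithm chooses $i$ with $d_i(x_n)=d_{\max}(x_n)$, puts $r_n=(I-P_{Q_i})A_ix_n$, and computes
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big(x_n-\rho_n\frac{\|r_n\|^2}{\|A_i^*r_n\|^2}A_i^*r_n\Big),\tag{2}$$
with $\alpha_n,\rho_n\in(0,1)$ and with the sets relaxed to half-spaces. They prove strong convergence and treat variational inequalities over $\Gamma$. They also argue, from experiments with at most three outputs, that selection reduces the computational effort. Recent work on remotest-set controls and on gradient rates for related split problems includes [6, 9].

We ask how large the saving from selection can be. Call one application of an $A_i$ a *forward call*, and one application of an $A_i^*$ an *adjoint call*. Selection is designed to save adjoint calls. If the outputs are held by different agents, these calls also count the vectors of $H$ that the agents must supply. Given a starting point $u$, let
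$$L\ge\max_i\|A_i\|,\qquad R\ge\operatorname{dist}(u,\Gamma),\qquad K=LR/\varepsilon .$$

The standard bounds show no saving at high accuracy. Iteration (2) can need order $K^2$ steps (Example 1), whereas Nesterov's method [15] reaches $d_{\rm rms}\le\varepsilon$ with $O(NK)$ calls of each kind and no selection. Randomized variance reduction needs $O(N+\sqrt NK)$ calls for the same accuracy in expectation, up to a logarithm [1]. Woodworth and Srebro [20] showed that deterministic methods for general smooth finite sums cannot match this when every access to a summand is charged. The accelerated semi-greedy coordinate method of [13] also relies on a random choice.

Our contributions are the following, for $N\ge2$ and $K\ge12$.

1. Algorithm 1 is deterministic and reaches $d_{\max}\le\varepsilon$ with at most $4\sqrt N\lceil\sqrt2K\rceil$ adjoint calls. The optimal number of adjoint calls has exact order $\min\{K^2,\sqrt NK\}$, with or without randomization.
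2. Suppose that a deterministic method scans all outputs before each selection, as (2) does. Then its worst-case numbers $n_f$ and $n_a$ of forward and adjoint calls satisfy $(n_f+N)(n_a+N)\ge N^2K^2/4$. At high accuracy, such a method can improve on $NK$ adjoint calls only by making more forward calls.
3. Algorithm 2 avoids this obstruction by selecting *during* the scan. It reaches $d_{\rm rms}\le\varepsilon$ with $O(NK)$ forward and $O(\sqrt NK)$ adjoint calls. Both orders are optimal for deterministic methods when $K>4\sqrt N$. For $d_{\max}$, the two counts grow by factors $\log N$ and $\sqrt{\log N}$.
4. The upper bounds for $d_{\max}$ hold, up to constants, without knowledge of $L$ or $R$. We also obtain strong convergence for the variational inequality of [19].

Several ingredients are borrowed. Our selection step is a dual coordinate ascent step, as in [17]. The accelerated proximal scheme of that paper, run with greedy inner steps, already suggests the adjoint count $\sqrt NK$ for $d_{\rm rms}$ up to logarithms, but it would be subject to the obstruction in item 2. Algorithm 1 uses the projection step of level methods [11]. Algorithm 2 draws on lazy gradient aggregation [7], consensus multipliers [3], gradient sliding [10] and exponential weights. The lower bounds use Nemirovsky's chain construction [14]. Theorem 9 adapts the adversary of [20], and Theorem 10 uses a reduction to block Krylov spaces in the spirit of [8].

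Section 2 collects the preliminaries. Section 3 contains the algorithms and the lower bounds. Section 4 compares their costs with those of earlier methods.

## 2 Preliminaries

**Lemma 1** [2] *Let $D$ be a nonempty closed convex subset of a Hilbert space, let $x$ be any point, and let $y\in D$. Then $P_D$ is nonexpansive, and:*

(i) $\langle x-P_Dx,y-P_Dx\rangle\le0$;

(ii) $\|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2$;

(iii) *if closed convex sets $D_n$ decrease to $D$, then $P_{D_n}x\to P_Dx$.*

The next estimate is classical.

**Lemma 2** *Started at $u$ with $\alpha_n=0$ and $\rho_n=1$, iteration (2) reaches $d_{\max}\le\varepsilon$ after at most $K^2$ adjoint calls.*

*Proof* Let $x^*=P_\Gamma u$. Lemma 1(i) gives $\langle A_i^*r_n,x_n-x^*\rangle\ge\|r_n\|^2$. Each step with $\|r_n\|>\varepsilon$ therefore reduces $\|x_n-x^*\|^2$ by at least $\|r_n\|^4/\|A_i^*r_n\|^2>\varepsilon^2/L^2$. □

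To *normalize* the problem, we substitute $x=u+R\tilde x$ and replace $(A_i,Q_i)$ by
$$\big(A_i/L,\ (Q_i-A_iu)/(LR)\big).\tag{3}$$
This costs $N$ forward calls and turns the tolerance $\varepsilon$ into $1/K$. The normalized problem satisfies the following conditions.

**Assumption 1**

(i) There is $x^*\in\Gamma$ with $\|x^*\|\le1$.

(ii) $\operatorname{dist}(0,Q_i)\le1$ for all $i$.

(iii) Each call made by the algorithm returns a vector whose norm is at most that of its argument.

The lower bounds refer to the following model.

**Definition 1** Let $H=H_i=\ell_2$ and $u=0$. A *method* knows $L$, $R$ and the sets $Q_i$, and accesses the operators only through forward and adjoint calls at arbitrary vectors. It makes a bounded number of calls and returns a point of $H$. All other computation is free. An *adjoint round* is a batch of adjoint calls whose arguments are fixed before any of their answers is seen. An instance is *admissible* if $\|A_i\|\le L$ for all $i$ and $\operatorname{dist}(0,\Gamma)\le R$.

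## 3 Results

Fix $\tau\ge1$. Our algorithms keep a point $w\in H$. For each output they keep a multiplier $\xi_i\in H_i$, a half-space $\{y:\langle y_i,y\rangle\le\sigma_i\}$, and the vector $a_i=A_i^*y_i$. All these variables start at zero.

To **test** output $i$ at $w$ is to compute
$$q=P_{Q_i}(A_iw+\xi_i/\tau),\qquad s=A_iw-q,\qquad \hat y=\xi_i+\tau s,$$
$$g=\sigma_i-\langle y_i,q\rangle+\frac{\|\hat y-y_i\|^2}{2\tau}.\tag{4}$$
This takes one forward call and one projection. The number $g$ measures how far the stored half-space is out of date.

To **select** the tested output is to compute $e=A_i^*(\hat y-y_i)$ and set
$$w\leftarrow w-\frac{e}{2\tau},\qquad (y_i,a_i,\sigma_i)\leftarrow(\hat y,\ a_i+e,\ \langle\hat y,q\rangle).\tag{5}$$
This takes one adjoint call. Define
$$\ell_i(x)=\langle a_i,x\rangle-\sigma_i-\frac{\|y_i-\xi_i\|^2}{2\tau},\qquad 
G=\frac12\|w-x^*\|^2-\frac1{2\tau}\sum_i\ell_i(x^*).$$

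**Lemma 3** *Under Assumption 1, the following hold.*

(i) *At all times $\ell_i(x^*)\le0$, and hence $G\ge\frac12\|w-x^*\|^2$.*

(ii) *In a test, $\ell_i(w)+g=\langle\xi_i,s\rangle+\frac\tau2\|s\|^2$ and $\|\hat y-y_i\|^2\le2\tau g$.*

(iii) *A selection decreases $G$ by at least $g/(4\tau)$.*

(iv) *Replacing $\xi_i$ by $\xi_i+h$ changes $G$ by $\frac1{2\tau^2}\big(\langle\xi_i-y_i,h\rangle+\frac12\|h\|^2\big)$.*

*Proof* Since $\hat y=\tau(A_iw+\xi_i/\tau-q)$, Lemma 1(i) shows that the stored half-space always contains $Q_i$. This gives (i). It also gives $\sigma_i\ge\langle y_i,q\rangle$, and hence the inequality in (ii). The identity in (ii) follows from
$$\ell_i(w)+g=\langle y_i,s\rangle+\frac{\|\xi_i-y_i+\tau s\|^2-\|\xi_i-y_i\|^2}{2\tau}.$$

For (iii), let $\ell_i^+$ be the function after the selection, and let $w$ be the tested point. Then
$$\ell_i^+(w)=\langle\hat y,s\rangle-\frac\tau2\|s\|^2=\ell_i(w)+g .$$
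Thus $\ell_i^+(x^*)-\ell_i(x^*)=g+\langle e,x^*-w\rangle$. The inner products with $e$ cancel in the change of $G$, which equals
$$-\frac g{2\tau}+\frac{\|e\|^2}{8\tau^2}\le-\frac g{4\tau}.$$
Here we used $\|e\|^2\le\|\hat y-y_i\|^2\le2\tau g$. Expanding the square gives (iv). □

### 3.1 Two selection algorithms for the SFPMOS

---
**Algorithm 1** Selection after a full scan

**Step 0.** Choose an integer $S\ge1$. Set $\tau=\sqrt N$, $\delta=1/S$ and $k=0$.

**Step 1.** Replace $w$ by its projection onto the polyhedron
$$\Omega=\{x:\ \tfrac12\|\xi_i\|^2+\ell_i(x)\le k\delta,\ i=1,\dots,N\}.$$

**Step 2.** Test every output at $w$, obtaining $s_i$ and $g_i$.

*Case 1:* $\max_ig_i>\delta$. Select one output with the largest $g_i$.

*Case 2:* $\max_ig_i\le\delta$. Set $k\leftarrow k+1$, record $w_k=w$, and set $\xi_i\leftarrow\xi_i+s_i$ for all $i$.

**Step 3.** If $k=S$, return $x=\frac1S\sum_{j=1}^Sw_j$. Otherwise go to Step 1.

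---

Step 1 is a quadratic program in the stored vectors and makes no calls.

**Theorem 4** *Under Assumption 1, Algorithm 1 is well defined and returns $x$ with $d_{\max}(x)\le\sqrt2/S$. It makes at most $4\sqrt NS$ adjoint calls and $5N^{3/2}S$ forward calls.*

*Proof* **Step 1.** We show that $\frac12\|\xi_i\|^2\le k\delta$ at all times.

This holds initially. While it holds, $x^*\in\Omega$ by Lemma 3(i), so the projection exists. In Case 2 we have $w\in\Omega$. By Lemma 3(ii) and $\tau\ge1$,
$$\tfrac12\|\xi_i+s_i\|^2\le\tfrac12\|\xi_i\|^2+\ell_i(w)+g_i\le(k+1)\delta .$$

**Step 2.** We count the calls.

Initially $G\le\frac12$, and projection onto $\Omega$ does not increase $G$. Case 1 decreases $G$ by at least $\delta/(4\tau)$. In Case 2, write $\xi_i-y_i=(\hat y-y_i)-\tau s_i$. Lemma 3(ii) gives
$$\langle\xi_i-y_i,s_i\rangle+\tfrac12\|s_i\|^2\le\sqrt{2\tau\delta}\,\|s_i\|-\tfrac\tau2\|s_i\|^2\le\delta .$$
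By Lemma 3(iv), Case 2 increases $G$ by at most $N\delta/(2\tau^2)=\delta/2$. It occurs at most $S$ times, and $G\ge0$. Hence there are at most $4\tau/\delta=4\sqrt NS$ selections and at most $4\sqrt NS+S$ scans.

**Step 3.** We bound the residuals.

At termination, $A_ix-\xi_i/S$ is an average of points of $Q_i$. Step 1 gives $\|\xi_i\|\le\sqrt2$, which completes the proof. □

Algorithm 1 pays for a full scan with each selection. The next algorithm continues the scan after a selection, so that different outputs are tested at different points. Additional multipliers $v_i\in H$ force the averages of these points to agree.

The algorithm has a *max mode*, with $\Lambda=1+\ln N$, and an *rms mode*, with $\Lambda=1$. Write $V_i=(\xi_i,v_i)\in H_i\times H$ and $t_i=\Lambda\|V_i\|^2$.

---
**Algorithm 2** Selection during the scan

**Step 0.** Choose an integer $S\ge1$. Set $\tau=\sqrt{N/\Lambda}$, $\eta=1/(40\Lambda)$, $\delta=1/(2S)$, $z=0$ and $v_i=0$. For $k=1,\dots,S$, perform the *sweep* consisting of Steps 1–3.

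**Step 1.** Set
$$p_i=\frac1N\quad\text{(rms mode)},\qquad p_i=\frac1{2N}+\frac{\exp t_i}{2\sum_j\exp t_j}\quad\text{(max mode)}.$$
Put $m_i=\lceil8Np_i\rceil$ and $\pi_i=p_i/m_i$.

**Step 2.** For $i=1,\dots,N$, make $m_i$ *visits* to output $i$. In each visit, set
$$w\leftarrow\frac{w+\pi_i(z-v_i-a_i)}{1+\pi_i},\tag{6}$$
test output $i$ at $w$, and select it if $g>\delta$.

**Step 3.** Let $\bar w_i$ and $\bar s_i$ be the averages of the tested points and of the vectors $s$ over the $m_i$ visits. Set
$$z_k=\sum_ip_i(\bar w_i+v_i),\qquad D_i=(\bar s_i,\ \bar w_i-z_k),\qquad V_i\leftarrow V_i+\eta D_i,\qquad z\leftarrow z_k .$$

**Step 4.** After the last sweep, compute the vectors $A_iv_i$ and return $x=\frac1S\sum_kz_k$.

---

The calls in Step 4 only ensure that Assumption 1(iii) covers the vectors $v_i$.

**Theorem 5** *Under Assumption 1, Algorithm 2 makes at most $10NS$ forward calls and projections, and at most $48S\sqrt{N/\Lambda}$ adjoint calls. Its output satisfies*
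$$d_{\max}(x)\le\frac{57\Lambda}{S}\quad\text{in the max mode},\qquad d_{\rm rms}(x)\le\frac{57}{S}\quad\text{in the rms mode}.$$

*Proof* We have $1\le\tau\le N$, $\sum_ip_i=1$ and $8Np_i\ge4$. Consequently
$$\sum_im_i\le9N,\qquad \frac1{10N}\le\pi_i\le\frac1{8N}\le\frac1{8\tau}.\tag{7}$$
This proves the bound on forward calls.

Let $J$ be the sum of $g/(8\tau)$ over all selections made so far. Define
$$\Phi=\frac{20}N\sum_it_i\quad\text{(rms mode)},\qquad 
\Phi=\frac{10}N\sum_it_i+10\ln\Big(\frac1N\sum_i\exp t_i\Big)\quad\text{(max mode)},$$
and
$$E=G+J+\tfrac12\|z-x^*\|^2+\Phi .$$
All four terms are nonnegative, and initially $E\le1$. If $E\le2$, then $\frac1N\sum_i\|V_i\|^2\le\frac1{10}$ in the rms mode, and $t_i\le\ln N+\frac15$ in the max mode. Therefore $E\le2$ implies
$$\sum_ip_i\|V_i\|^2\le1,\qquad\text{and in the max mode}\quad\max_i\|V_i\|\le1.\tag{8}$$

Steps 1–4 below show that a sweep starting with $E\le2$ increases $E$ by at most $2\delta=1/S$. By induction, $E\le2$ after every sweep.

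**Step 1.** We estimate one visit.

Let $w^-$ and $w$ be the points before and after (6), so that $w^--w=\pi_i(w-z+v_i+a_i)$. Put
$$\psi=\langle w-z+v_i,w-x^*\rangle+\langle\xi_i,s\rangle+\tfrac\tau2\|s\|^2 .$$
By Lemma 3(i) and (ii),
$$\langle a_i,w-x^*\rangle=\ell_i(w)-\ell_i(x^*)\ge\langle\xi_i,s\rangle+\tfrac\tau2\|s\|^2-g .$$
Hence (6) increases $G$ by at most
$$-\langle w^--w,w-x^*\rangle\le\pi_i(g-\psi).\tag{9}$$
If there is no selection, then $g\le\delta$. If there is one, Lemma 3(iii) and (7) show that it decreases $G+J$ by at least $g/(8\tau)\ge\pi_ig$. In either case,
$$\text{the visit increases }G+J\text{ by at most }\pi_i(\delta-\psi).\tag{10}$$

**Step 2.** We bound the variables during the sweep.

Completing squares gives
$$-\psi\le\tfrac14\|z-v_i-x^*\|^2+\tfrac1{2\tau}\|\xi_i\|^2\le\tfrac12\|z-x^*\|^2+\tfrac12\|V_i\|^2 .$$
The weights of all visits sum to one, and $\delta\le\frac12$. Thus (8), (10) and $E\le2$ at the start of the sweep give
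$$G+J\le3\quad\text{after every visit}.\tag{11}$$

At a tested point, the same argument with (9) gives $G\le3$ if no selection follows. If a selection follows, it gives $G\le3+\pi_ig$, and $\pi_ig\le g/(8\tau)\le3$ by (11). Every tested point therefore satisfies $\|w-x^*\|\le\sqrt{12}<4$.

Now consider the max mode. By (8), $\|z_k-x^*\|\le5$, and so $\|\bar w_i-z_k\|\le9$. Assumption 1 gives $\|A_iw\|\le\|w\|\le5$ and
$$\|s\|\le\|\xi_i\|/\tau+\operatorname{dist}(A_iw+\xi_i/\tau,Q_i)\le1+(5+1+1)=8 .$$
In particular,
$$\|D_i\|\le16\quad\text{in the max mode}.\tag{12}$$

**Step 3.** We sum over the sweep.

Let $\sum'$ denote summation over all visits. Let $\omega_i$ be the sum of $\|s\|^2$ over the visits to output $i$. Since $\sum'\pi_i(w-z+v_i)=z_k-z$,
$$\begin{aligned}\sum\nolimits'\pi_i\langle w-z+v_i,w-x^*\rangle={}&\langle z_k-z,z_k-x^*\rangle+\sum_ip_i\langle v_i,\bar w_i-z_k\rangle\\&+\sum\nolimits'\pi_i\langle w-z,w-z_k\rangle .\end{aligned}$$
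We also have
$$2\langle z_k-z,z_k-x^*\rangle=\|z_k-x^*\|^2-\|z-x^*\|^2+\|z_k-z\|^2,$$
$$2\langle w-z,w-z_k\rangle\ge\|w-z_k\|^2-\|z_k-z\|^2 .$$
With Jensen's inequality, these relations yield
$$\begin{aligned}\sum\nolimits'\pi_i\psi\ge{}&\tfrac12\|z_k-x^*\|^2-\tfrac12\|z-x^*\|^2\\&+\sum_ip_i\Big(\langle V_i,D_i\rangle+\tfrac12\|\bar w_i-z_k\|^2\Big)+\frac\tau2\sum_i\pi_i\omega_i .\end{aligned}\tag{13}$$

The update of $\xi_i$ also changes $G$. Let $s$ come from the last visit to output $i$. After that visit, $\|y_i-\xi_i-\tau s\|^2\le2\tau\delta$, whether or not the output was selected. Since $\|s\|^2\le\omega_i$ and $\|\bar s_i\|^2\le\omega_i$,
$$\langle\xi_i-y_i,\bar s_i\rangle+\tfrac\eta2\|\bar s_i\|^2\le\tau\omega_i+\sqrt{2\tau\delta\omega_i}+\tfrac12\omega_i\le2\tau\omega_i+\delta .$$
Now $\eta/(2\tau^2)=1/(80N)$. By Lemma 3(iv) and (7), the updates of all the $\xi_i$ increase $G$ by at most $\frac\tau4\sum_i\pi_i\omega_i+\delta$.

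Combine this bound with (10), (13) and $\pi_i\omega_i\ge p_i\|\bar s_i\|^2$. The sweep increases $E-\Phi$ by at most
$$2\delta-\sum_ip_i\Big(\langle V_i,D_i\rangle+\tfrac14\|D_i\|^2\Big).\tag{14}$$

**Step 4.** We estimate the change of $\Phi$.

The increment $\Delta_i$ of $t_i$ satisfies
$$20\Delta_i=\langle V_i,D_i\rangle+\tfrac\eta2\|D_i\|^2 .$$
In the rms mode, $\Phi$ changes by $20\sum_ip_i\Delta_i$.

In the max mode, (8), (12) and $\eta\le1/40$ give $|\Delta_i|\le0.06\|D_i\|\le1$. We use $\exp t\le1+t+t^2$ for $|t|\le1$, together with $\ln(1+t)\le t$. These show that $\Phi$ increases by at most $20\sum_ip_i(\Delta_i+\Delta_i^2)$.

Since $\frac1{80}+20(0.06)^2<\frac14$, in both modes the increase of $\Phi$ is at most the sum subtracted in (14). Thus $E$ increases by at most $2\delta$, and the induction is complete.

**Step 5.** We conclude.

Each selection adds more than $\delta/(8\tau)$ to $J$. By (11), there are at most $24\tau/\delta=48\tau S$ selections.

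Let $\bar q_i=A_i\bar w_i-\bar s_i\in Q_i$, and let $\hat q_i\in Q_i$ be its average over the $S$ sweeps. Summing the updates of $\xi_i$ and $v_i$ gives
$$A_ix-\hat q_i=\frac{\xi_i-A_iv_i}{\eta S}.$$
Hence $d_i(x)\le40\sqrt2\,\Lambda\|V_i\|/S$, and (8) proves both residual bounds. □

**Remark 1** (Half-space relaxation) In a test, $Q_i$ may be replaced by any closed convex set $D$ with
$$Q_i\subset D\subset\{y:\langle y_i,y\rangle\le\sigma_i\}.$$
The proofs are unchanged, except that they now bound the distance from $A_ix$ to the convex hull of the points $q$ used for output $i$.

Suppose that $Q_i=\{\varphi_i\le0\}$ with $\varphi_i$ continuous and convex, and fix $\zeta>0$. Start with $D$ equal to the stored half-space. While the projection $q$ has $\varphi_i(q)>\zeta$, intersect $D$ with a subgradient half-space of $\varphi_i$ at $q$.

This loop is finite. Otherwise the projections $q^{(j)}$ converge by Lemma 1(iii), so their subgradients are bounded by some $M$, and $\varphi_i(q^{(j)})\le M\|q^{(j+1)}-q^{(j)}\|\to0$. The loop makes no operator calls. Theorems 4 and 5 therefore hold with the same call counts, with residuals measured to the sets $\{\varphi_i\le\zeta\}$. We make no optimality claim for the number of half-space steps.

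### 3.2 Self-adaptive algorithms and variational inequalities

Condition (iii) of Assumption 1 can be checked during a run. This allows both $L$ and $R$ to be estimated.

---
**Algorithm 3** Self-adaptive selection

**Step 0.** Choose $u\in H$, $\varepsilon>0$ and $\vartheta\in(0,1]$. If $d_{\max}(u)\le\varepsilon$, return $u$. Otherwise choose $i$ with $d_i(u)=d_{\max}(u)$, put $r=(I-P_{Q_i})A_iu$, and set
$$\hat L=\|A_i^*r\|/\|r\|,\qquad\hat R=\|r\|/\hat L .$$

**Step 1.** Apply (3) with $\hat L,\hat R$, and append the output consisting of the identity and the closed unit ball. Put $\varepsilon'=\vartheta\varepsilon/(\hat L\hat R)$. Run Algorithm 2 in the max mode with $S=\lceil57\Lambda/\varepsilon'\rceil$.

**Step 2.** *Case 1:* a call violates Assumption 1(iii). Abort the run, double $\hat L$, and go to Step 1.

*Case 2:* the run exceeds the adjoint bound of Theorem 5, or its output $\tilde x$ has a residual larger than $\varepsilon'$. Abort the run, multiply $\hat R$ by $1+\vartheta$, and go to Step 1.

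If neither case occurs, return $u+\hat R\tilde x$.

---

**Theorem 6** *Let $N\ge2$, $L=\max_i\|A_i\|$, $R=\operatorname{dist}(u,\Gamma)$ and $K=LR/\varepsilon$. Algorithm 3 returns $x$ with*
$$d_{\max}(x)\le\varepsilon,\qquad\|x-u\|\le(1+\vartheta)^2R .$$
*It makes $N+O(\vartheta^{-2}NK\log N)$ forward calls and $O(\vartheta^{-2}K\sqrt{N\log N})$ adjoint calls.*

*Proof* We may assume that $d_{\max}(u)>\varepsilon$. As in Lemma 2, $\|r\|^2\le\|A_i^*r\|R$. Thus initially $0<\hat L\le L$ and $\hat R\le R$.

We always have $\hat L\hat R\ge d_{\max}(u)$. This gives Assumption 1(ii) and $\varepsilon'\le\vartheta$. Case 1 can occur only when $\hat L<L$. The proof of Theorem 5 bounds the number of selections up to any time using only the calls made up to that time. Hence Case 2 can occur only when Assumption 1(i) fails, that is, when $\hat R<R$.

It follows that the algorithm stops, and that $\hat L\le2L$ and $\hat R\le(1+\vartheta)R$ throughout. The accepted point has $d_{\max}(x)\le\vartheta\varepsilon$ and $\|x-u\|\le(1+\varepsilon')\hat R$, as required.

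The number $1/\varepsilon'$ is at least one, grows by a factor of at least $1+\vartheta$ between runs, and never exceeds $4K/\vartheta$. Its sum over all runs is therefore at most $8K/\vartheta^2$. This gives the call counts. □

Algorithm 1 can be used in Step 1 instead, with $S=\lceil\sqrt2/\varepsilon'\rceil$, the adjoint bound of Theorem 4, and an empty $\Omega$ treated as Case 2. The same proof then gives $O(\vartheta^{-2}\sqrt NK)$ adjoint calls.

Now let $F:H\to H$ be $\kappa$-strongly monotone and $L_F$-Lipschitz. As in [19], we seek the unique $x^\dagger\in\Gamma$ such that
$$\langle Fx^\dagger,x-x^\dagger\rangle\ge0\qquad\text{for all }x\in\Gamma.\tag{15}$$
Fix $\gamma\in(0,2\kappa/L_F^2)$. Then $W=I-\gamma F$ is a contraction with some constant $\varrho<1$, and $x^\dagger=P_\Gamma Wx^\dagger$.

---
**Algorithm 4** Self-adaptive selection for (15)

**Step 0.** Choose $x_0\in H$ and a nonincreasing sequence $\vartheta_n\in(0,1]$ tending to zero.

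**Step 1.** For $n\ge0$, let $Q_i^n=\{y:\operatorname{dist}(y,Q_i)\le2^{-n}\}$. Obtain $x_{n+1}$ from Algorithm 3 for these sets, with $u=Wx_n$, $\varepsilon=\vartheta_n2^{-n}$ and $\vartheta=\vartheta_n$.

---

A projection onto $Q_i^n$ requires one projection onto $Q_i$.

**Theorem 7** *Let $N\ge2$, and let $F$ and $\gamma$ be as above. Then $x_n\to x^\dagger$ strongly, and $d_{\max}(x_{n+1})\le2^{1-n}$. With*
$$K_n=2^n\max_i\|A_i\|\,\sup_j\|Wx_j-x^\dagger\|,$$
*the computation of $x_1,\dots,x_{n+1}$ takes $O\big(N(n+1)+\vartheta_n^{-3}NK_n\log N\big)$ forward calls and $O(\vartheta_n^{-3}K_n\sqrt{N\log N})$ adjoint calls.*

*Proof* Put $\Gamma_n=\bigcap_iA_i^{-1}(Q_i^n)$, $u=Wx_n$ and $\vartheta=\vartheta_n$. Let $M=\|u-x^\dagger\|$ and $R_n=\operatorname{dist}(u,\Gamma_n)\le M$.

Theorem 6 gives $d_{\max}(x_{n+1})\le(1+\vartheta)2^{-n}$. By convexity, the point $x'=(x_{n+1}+\vartheta x^\dagger)/(1+\vartheta)$ belongs to $\Gamma_n$. It also satisfies $\|x'-u\|\le R_n+2\vartheta M$. Using Lemma 1(ii), we obtain
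$$\|x'-P_{\Gamma_n}u\|^2\le8\vartheta M^2,\qquad\|x_{n+1}-x'\|=\vartheta\|x'-x^\dagger\|\le4\vartheta M .$$
Since $M\le\|x_n-x^\dagger\|+\gamma\|Fx^\dagger\|$, it follows that
$$\|x_{n+1}-x^\dagger\|\le(\varrho+7\sqrt{\vartheta_n})\|x_n-x^\dagger\|+7\sqrt{\vartheta_n}\,\gamma\|Fx^\dagger\|+\|P_{\Gamma_n}Wx^\dagger-x^\dagger\| .$$
The last term tends to zero by Lemma 1(iii). As $\varrho<1$ and $\vartheta_n\to0$, we conclude that $x_n\to x^\dagger$. Summing the bounds of Theorem 6 gives the call counts. □

### 3.3 Lower bounds

We use the model of Definition 1. In all hard instances, the sets $Q_i=\{c_i\}$ are known points, so projections reveal nothing.

**Theorem 8** *Suppose that a deterministic method makes at most $n_a$ adjoint calls in at most $n$ rounds. However many forward calls it makes, there is an admissible instance on which its output satisfies*
$$d_{\rm rms}(x)\ge\frac{LR}{2\sqrt{(n+1)(1+n_a/N)}} .$$

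*Proof* By scaling, take $L=2$. Put $c=R/\sqrt{n+1}$, choose unit vectors $e_{i,0}\in H_i$, and set $c_i=ce_{i,0}$. We build the operators during the run, starting from $A_i=0$, and answer each call with the current operators.

When round $t$ is announced, choose a unit vector $u_t\in H$ orthogonal to the earlier $u_s$ and to all forward arguments so far. Consider each output $i$ called in this round, and let $e_{i,j}$ be its latest vector. Choose a unit vector $e_{i,j+1}$ orthogonal to $e_{i,0},\dots,e_{i,j}$ and to all adjoint arguments for output $i$, including those of round $t$. Before answering, add to $A_i$ the term
$$\langle u_t,\cdot\rangle(e_{i,j}-e_{i,j+1}).$$
If fewer than $n$ rounds occur, append empty rounds.

Let $n_i$ be the number of rounds involving output $i$. When the method returns $x$, choose a unit vector $u_{n+1}$ orthogonal to $x$, to the earlier $u_s$ and to all forward arguments. Add $\langle u_{n+1},\cdot\rangle e_{i,n_i}$ to each $A_i$.

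Every added term vanishes on the earlier forward arguments. Its adjoint vanishes on the arguments of the earlier rounds for that output. Thus all answers agree with the final operators.

Each $A_i$ is bidiagonal with entries $\pm1$ in orthonormal systems, so $\|A_i\|\le2$. By telescoping, the point $c\sum_{t=1}^{n+1}u_t$ lies in $\Gamma$, and its norm is $R$. Since $x\perp u_{n+1}$,
$$\Big\langle c_i-A_ix,\ \sum_{j=0}^{n_i}e_{i,j}\Big\rangle=c .$$
Hence $d_i(x)^2\ge c^2/(n_i+1)$. Jensen's inequality and $\sum_in_i\le n_a$ complete the proof. □

**Theorem 9** *Let $N\ge2$ and let $T\ge1$ be an integer. Suppose that a deterministic method makes at most $T\lfloor N/2\rfloor$ forward calls. However many adjoint calls it makes, there is an admissible instance on which*
$$d_{\rm rms}(x)>\frac{LR}{3(T+1)} .$$

*Proof* Take $L=2$ and $c=R/\sqrt{T+1}$. Choose unit vectors $u_1$ and $e_{i,0}$. Set $c_i=ce_{i,0}$, and start with $A_i=\langle u_1,\cdot\rangle e_{i,0}$.

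Divide the run into $T$ phases with at most $\lfloor N/2\rfloor$ forward calls each. A phase ends when a further forward call would exceed this number, or when the method stops. Any remaining phases are empty.

At the end of phase $t$, let $I_t$ be the set of outputs that received no forward call during it. Then $|I_t|\ge N/2$. Choose a unit vector $u_{t+1}$ orthogonal to the earlier $u_s$, to all forward arguments so far and, if $t=T$, to the returned point $x$. For $i\in I_t$, choose a unit vector $e_{i,t}$ orthogonal to the earlier $e_{i,s}$ and to all adjoint arguments for that output. Add $\langle u_t-u_{t+1},\cdot\rangle e_{i,t}$ to $A_i$.

Earlier adjoint answers are unchanged. Earlier forward calls to $i\in I_t$ were made before phase $t$, so their arguments are orthogonal to both $u_t$ and $u_{t+1}$. Their answers are also unchanged.

The final operators have norm at most $2$, and $c\sum_{t=1}^{T+1}u_t$ is a solution of norm $R$. Write $x^{(t)}=\langle x,u_t\rangle$. Since $x^{(T+1)}=0$, the Cauchy–Schwarz inequality gives
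$$d_{\rm rms}(x)^2\ge\frac12\Big[(c-x^{(1)})^2+\sum_{t=1}^T(x^{(t)}-x^{(t+1)})^2\Big]\ge\frac{c^2}{2(T+1)} .$$
The claim follows because $2\sqrt2<3$. □

**Theorem 10** *Let $1\le m\le N$ and $T\ge1$ be integers. Suppose that a randomized method makes at most $mT/2$ adjoint calls. There is an admissible instance on which, with probability at least $3/4$, at least $m/2$ outputs satisfy*
$$d_i(x)>\frac{LR}{3T\sqrt m}.$$

*Proof* **Step 1.** We define a random instance.

Take $L=2$ and $c=R/\sqrt{mT}$. Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$, and put $e_{T+1}=0$ and $\mathbf1=\sum_te_t$. Define $Be_t=e_t-e_{t+1}$, so that $\|B\|\le2$ and $B\mathbf1=e_1$.

For a large integer $M$, let $\mathcal X=\mathbb R^T\otimes\mathbb R^M$, and fix a unit vector $f\in\mathbb R^M$. Regard $\mathcal X^m$ as a subspace of $H$, and $\mathcal X$ as a subspace of each $H_i$. Let $x^{[i]}\in\mathcal X$ denote the $i$th block of $x$. For $i\le m$, take independent Haar orthogonal maps $O_i,U_i$ of $\mathcal X$, and set
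$$A_ix=U_i^*(B\otimes I)O_ix^{[i]},\qquad c_i=c\,U_i^*(e_1\otimes f).$$
For $i>m$, set $A_i=0$ and $c_i=0$. The blocks $c\,O_i^*(\mathbf1\otimes f)$ form a solution of norm $R$.

**Step 2.** We describe what the calls reveal.

A Haar map can be generated as it is used. Suppose that it has been defined between two subspaces, and that it or its inverse is needed at a new vector. Take the normalized component of that vector orthogonal to the subspace on its side. Send it to the normalized component of a fresh Gaussian vector orthogonal to the other subspace.

Let $X_i$ and $Y_i$ be the current ranges of $O_i$ and $U_i$. Revealing $c_i$ leaves $X_i=\{0\}$ and $Y_i=\operatorname{span}\{e_1\otimes f\}$. After that:

- A forward call adds at most one Gaussian vector to $X_i$, and then a vector of $(B\otimes I)X_i$ to $Y_i$.
- An adjoint call adds at most one Gaussian vector to $Y_i$, and then a vector of $(B^*\otimes I)Y_i$ to $X_i$.
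- Evaluating $O_i$ at the returned block adds at most one more Gaussian vector to $X_i$.

Let $\nu$ bound the total number of calls. Draw in advance the $\nu+m$ Gaussian vectors that may be added in this way, and view them as $T\times M$ matrices. Let $Z\subset\mathbb R^M$ be the span of their rows, and put $E_k=\operatorname{span}\{e_1,\dots,e_k\}$.

We have $BE_k\subset E_{k+1}$ and $B^*E_k\subset E_k$. By induction, as long as output $i$ has received $k<T$ adjoint calls,
$$X_i\subset E_k\otimes f+\mathbb R^T\otimes Z,\qquad Y_i\subset E_{k+1}\otimes f+\mathbb R^T\otimes Z.\tag{16}$$

**Step 3.** We bound the residuals.

Let $f'=f-P_Zf$. Rotational invariance gives $\mathbb E\|P_Zf\|^2\le T(\nu+m)/M$. For large $M$, we therefore have $\|f'\|>2/3$ with probability at least $3/4$.

At least $m/2$ of the first $m$ outputs receive fewer than $T$ adjoint calls. For each of them, (16) and $BE_{T-1}\perp\mathbf1$ give
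$$\langle U_i(c_i-A_ix),\mathbf1\otimes f'\rangle=c\|f'\|^2 .$$
Thus $d_i(x)\ge c\|f'\|/\sqrt T>2R/(3T\sqrt m)$ on this event. Averaging over the instances yields a fixed instance with the same probability bound. □

**Corollary 11** *Let $N\ge2$ and $K\ge12$. The following hold in the worst case over admissible instances.*

(i) *The least number of adjoint calls that guarantees $d_{\max}\le\varepsilon$ is $\Theta(\min\{K^2,\sqrt NK\})$. This holds for deterministic methods and for randomized methods with success probability at least $1/2$. If $K\ge5\sqrt N$, the same holds for $d_{\rm rms}$.*

(ii) *Let $1\le b\le N$ be an integer and let $K>4\sqrt{N/b}$. A deterministic method that guarantees $d_{\rm rms}\le\varepsilon$ with at most $b$ adjoint calls per round needs $\Omega(NK)$ forward calls and $\Omega(K\sqrt{N/b})$ rounds. One method attains both orders.*

(iii) *Suppose that a deterministic method guarantees $d_{\rm rms}\le\varepsilon$ with at most $n_f$ forward and $n_a$ adjoint calls, and makes a new full scan before each adjoint round. Then*
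$$(n_f+N)(n_a+N)\ge N^2K^2/4 .$$

*Proof* (i) The upper bounds follow from Lemma 2 and Theorem 4. For the lower bound on $d_{\max}$, apply Theorem 10 with $m=\min\{N,\lfloor K^2/9\rfloor\}$ and $T=\lfloor K/(3\sqrt m)\rfloor$. For $d_{\rm rms}$, take $m=N$ and $T=\lfloor K/(5\sqrt N)\rfloor$, and use $3\sqrt2<5$.

(ii) Theorem 9 with $T=\lfloor K/3\rfloor-1$ shows that more than $NK/18$ forward calls are needed. If there are $n$ rounds, Theorem 8 gives $(n+1)(1+nb/N)\ge K^2/4$. The assumption on $K$ forces $n>N/b$, and then $n\ge\frac14K\sqrt{N/b}$.

For the upper bound, divide the outputs into $\lceil N/b\rceil$ groups of size at most $b$. Treat each group as one output, with operator $b^{-1/2}(A_i)_i$ and set $b^{-1/2}\prod_iQ_i$. These operators have norm at most $L$, and the original value of $d_{\rm rms}$ is at most $\sqrt2$ times the new one. Apply Theorem 5 in the rms mode.

(iii) Apply Theorem 8 with $n\le n_f/N$. □

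## 4 Comparison of costs

We compare worst-case bounds and report no numerical experiments. The following example shows that the order $K^2$ is a property of iteration (2) itself.

**Example 1** Let $H=\mathbb R^2$, $0<\theta\le\frac12$, $A_\pm x=\theta x^{(1)}\pm x^{(2)}$ and $Q_\pm=\{0\}$. Start (2) at $x_0=u=(1,0)$.

The wedge $|x^{(2)}|\le\theta x^{(1)}$ is preserved by under-relaxed projections onto its two boundary lines and by averaging with $u$. In this wedge,
$$\theta x^{(1)}\le d_{\max}(x)\le2\theta x^{(1)} .$$
A projection step lowers $x^{(1)}$ by at most $2\theta^2x^{(1)}$. Since $x^{(1)}\le1$ throughout, anchoring does not lower it. Hence $d_{\max}(x_n)\ge\theta(1-2\theta^2)^n$.

For $\varepsilon=\theta/2$, at least $1/(4\theta^2)\ge K^2/20$ iterations are needed, whatever the parameters $\alpha_n,\rho_n\in(0,1)$. Algorithms 1 and 2 need $O(K)$ calls on this problem.

**Table 1** Orders of the call counts of deterministic methods for $K\ge12\sqrt N$

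| Method | Residual | Forward calls | Adjoint calls |
|---|---|---|---|
| Largest-residual selection (Lemma 2) | max | $NK^2$ | $K^2$ |
| Accelerated gradient method [15] | rms | $NK$ | $NK$ |
| Algorithm 1 | max | $N^{3/2}K$ | $\sqrt NK$ |
| Algorithm 2 | max | $NK\log N$ | $K\sqrt{N\log N}$ |
| Algorithm 2 | rms | $NK$ | $\sqrt NK$ |
| Lower bounds | both | $NK$ | $\sqrt NK$ |

**Remark 2**

- By Corollary 11(iii), the forward count of Algorithm 1 is optimal in this range among deterministic full-scan methods with $O(\sqrt NK)$ adjoint calls.
- If the two kinds of calls cost the same, Theorem 9 shows that no deterministic selection rule improves the order $NK$ of the total cost. The gain matters when adjoint calls are the more expensive kind.
- Randomized methods [1] can use fewer forward calls than any deterministic method. In this range they cannot improve the order of the adjoint count.
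- The constants in Algorithm 2 were chosen to keep the proof short.

## 5 Conclusions

For the consistent SFPMOS with $K\ge12\sqrt N$, deterministic selection reduces the number of adjoint calls of accelerated simultaneous methods by a factor of order $\sqrt N$. No method can save more in the worst case. Selection after a full scan pays for this saving with additional forward calls. Selection during the scan attains both optimal deterministic counts, up to constants for $d_{\rm rms}$ and up to logarithmic factors for $d_{\max}$. We do not know whether these logarithms can be removed from both counts at once.
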